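# The Minimax Rate of Meta-Learning a Prior: Tasks, Samples, Temperature and Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior that is *meta-learned* from few tasks may overfit to them. PAC-Bayesian bounds charge a term of order $\sqrt{D/n}$ for this risk, where $n$ is the number of tasks and $D$ is the complexity of the family of priors. We determine the true cost. Consider Gibbs base learners with $m$ samples and inverse temperature $\beta\le m$, and meta-learners whose output is no longer than a list of $K\ge2$ priors. The *minimax excess transfer error* over the best of $e^D$ priors is of order
$$
\sqrt{\frac{D}{nm}}\;+\;\frac{\beta}{m}\cdot\sqrt{\frac Dn}\;+\;\sqrt{\frac Dm}\cdot\frac{D}{n\ln K},
$$
with every factor capped at one. Our bounds match up to universal constants if $n\le D$ or $\beta\le\sqrt m$, and up to a factor $\sqrt{\ln(e+n/D)}$ otherwise. The lower bound holds for every way of encoding the meta-learned knowledge. The upper bound is attained by $K$ *particles* from a Gibbs hyper-posterior, reweighted on the target task. Thus model size can replace tasks, but only logarithmically. With very few tasks, successful transfer can require storing a constant fraction of the meta-training data.

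## 1. Introduction

*Meta-learning* turns the data of related tasks into an inductive bias for future tasks (Baxter, 2000). Tasks are usually much scarcer than samples, and the bias is often chosen from a rich family. The basic statistical question is therefore *how many tasks are needed*.

PAC-Bayesian meta-learning represents the bias by a prior and learns a *hyper-posterior* over priors (Pentina & Lampert, 2014; Amit & Meir, 2018). Rothfuss et al. (2021) minimize their bound in closed form for Gibbs base learners. They call the minimizer the PAC-optimal hyper-posterior (PACOH) and approximate it by $K$ particles, so that memory does not grow with the number of tasks. This optimality is relative to one upper bound. It leaves open how closely *any* meta-learner can approach the transfer error of the best prior, and what is lost by keeping only a small summary of the data.

We answer both questions by finding the *minimax rate* of the problem (Theorem 1). The benchmark is the actual transfer error of the best prior, with leading constant one. The rate has three terms. The first is the cost of model selection from $nm$ pooled samples. The other two show that tasks are worth more than samples for two separate reasons. One is the *temperature* of the base learner: at the Bayesian choice $\beta=m$, no number of samples per task removes the slow rate $\sqrt{D/n}$. The other is the *size* of the meta-learned model: if it holds $K$ priors, each task pays for only about $\ln K$ nats of complexity.

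The upper bound follows from a new PAC-Bayesian inequality for a finite set of particles, valid for every hyper-prior (Theorem 2). It contains no Monte Carlo error term, even for $K=2$. The matching lower bound shows that, in the worst case, particles are an *optimal format* for meta-learned knowledge. No variational family or neural encoder with the same number of bits attains a better rate.

## 2. Related Work

**Meta-learning.** Baxter (2000) shows that the complexity of a shared bias is spread over all $nm$ samples on the observed tasks, whereas his guarantee for new tasks divides it by $n$. Maurer et al. (2016) note that a term of order $n^{-1/2}$ is unavoidable when one representation is selected. Alquier et al. (2017) obtain $\sqrt{D/n}$ by exponential weights, plus a term of order $K^{-1/2}$ when $K$ draws replace the exact weights. Aliakbarpour et al. (2024) give reductions between meta-learning and multi-task learning.

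**PAC-Bayesian theory.** In the bounds of Pentina & Lampert (2014), Amit & Meir (2018) and Rothfuss et al. (2021), the environment-level term does not decrease with $m$. This remains so for fast-rate versions (Zakerinia & Lampert, 2025). The closest result to our upper bound is due to Riou et al. (2023). They obtain a meta-level cost of order $D/n$ for Gibbs base learners, relative to a constant multiple of an excess-risk *bound* for the best prior. We compete with its transfer error itself and prove lower bounds.

**Short lists and hints.** Two candidates are known to give fast rates in aggregation (Audibert, 2007) and in online learning with an oracle that names the better one (Bhaskara et al., 2023). Longer lists are studied by Moran et al. (2023), and a gain of $\ln K$ appears in the pass@$K$ bounds of Joshi et al. (2025). Our algorithm has no oracle. It uses the training error as a biased, noisy hint, in the spirit of Rakhlin & Sridharan (2013).

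**Memory in learning.** Brown et al. (2021) and Chen et al. (2022) prove memory lower bounds for supervised and continual learning. Our lower bound quantifies the exchange between memory and the number of i.i.d. tasks.

## 3. Background: Gibbs Learners and Transfer Error

**Preliminaries and notation.** We use the setting of Rothfuss et al. (2021) with a loss $l:\mathcal H\times\mathcal Z\to[0,1]$. For a distribution $Q$ over hypotheses, $\mathcal L(Q,\mathcal D)$ is its expected loss under a data distribution $\mathcal D$, and $\hat{\mathcal L}(Q,S)$ is its average loss on a sample $S$. We write $[x]_1=\min\{1,x\}$. All maps are assumed measurable.

**Base learner and transfer error.** Given a prior $P$ and a sample $S$ of size $m$, the *Gibbs base learner* returns
$$
Q(S,P)(dh)=\frac{e^{-\beta\hat{\mathcal L}(h,S)}\,P(dh)}{Z_\beta(S,P)},
$$
where $Z_\beta(S,P)$ is the normalizing constant. We take $0\le\beta\le m$ and put $\eta=\beta/m$. An *environment* $\mathcal T$ is a distribution over data distributions. The *transfer error* of a prior is
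$$
\mathcal L(P,\mathcal T)=\mathbb E_{\mathcal D\sim\mathcal T}\,\mathbb E_{S\sim\mathcal D^m}\,\mathcal L(Q(S,P),\mathcal D),
$$
and that of a hyper-posterior $\mathcal Q$ is $\mathcal L(\mathcal Q,\mathcal T)=\mathbb E_{P\sim\mathcal Q}\mathcal L(P,\mathcal T)$.

The meta-training sets $S_1,\dots,S_n$ come from independent tasks $\mathcal D_i\sim\mathcal T$. Each has $m+1$ points, so that the transfer error at sample size $m$ can be estimated without bias. The target task provides $m$ points.

**Soft minima.** For a bounded function $g$ and $\alpha>0$, let $F_\alpha(\mathcal Q,g)=-\frac1\alpha\ln\mathbb E_{\mathcal Q}e^{-\alpha g}$. We use the following standard formula.

**Lemma 1** (Donsker–Varadhan; see Catoni, 2007). *We have*
$$
F_\alpha(\mathcal Q,g)=\min_{\mathcal Q'}\Big\{\mathbb E_{\mathcal Q'}g+\tfrac1\alpha\mathrm{KL}(\mathcal Q'\|\mathcal Q)\Big\},
$$
*with minimizer $\mathcal Q'\propto e^{-\alpha g}\mathcal Q$. In particular, $F_\alpha$ is non-increasing in $\alpha$, and for all $\mathcal Q'$ and bounded $\xi$,*
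$$
\mathbb E_{\mathcal Q'}\xi\le\tfrac1\alpha\mathrm{KL}(\mathcal Q'\|\mathcal Q)+\tfrac1\alpha\ln\mathbb E_{\mathcal Q}e^{\alpha\xi}.\tag{1}
$$

## 4. Minimax Rates for Meta-Learning

This section states the main result. All proofs are in Appendix A.

**Meta-learners of bounded size.** A *problem* consists of $\mathcal H$, $\mathcal Z$, $l$ and priors $P_1,\dots,P_M$. Put $D=\ln M$. A *meta-learner* consists of two maps. The first turns $S_1,\dots,S_n$ into a *summary*. The second turns the summary and the target sample into a distribution $\hat Q$ over $\mathcal H$. Both are arbitrary, may depend on the problem, and may share random bits.

The meta-learner has *size $K$* if the summary takes at most $M^K$ values. This is the space needed to name $K$ priors, but the summary may encode anything. The value $K=\infty$ means no restriction. The minimax excess transfer error is
$$
\mathcal E^*=\sup_{\text{problem}}\ \inf_{\text{size }K}\ \sup_{\mathcal T}\ \Big\{\mathbb E\,\mathcal L(\hat Q,\mathcal D)-\min_{k\le M}\mathcal L(P_k,\mathcal T)\Big\},
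$$
where the expectation is over all data, the target task $\mathcal D\sim\mathcal T$, and the random bits.

**The minimax rate.** Define
$$
\mathcal E_{\rm data}=\Big[\sqrt{\tfrac{D}{nm}}\Big]_1,\qquad
\mathcal E_{\rm temp}=\frac\beta m\Big[\sqrt{\tfrac Dn}\Big]_1,\qquad
\mathcal E_{\rm size}=\Big[\sqrt{\tfrac Dm}\Big]_1\Big[\frac{D}{n\ln K}\Big]_1 .
$$

**Theorem 1.** *There are universal constants $c,C,M_0>0$ such that for all $n,m\ge1$, $0\le\beta\le m$, $M\ge M_0$ and $K\in\{2,3,\dots,\infty\}$,*
$$
c\left(\mathcal E_{\rm data}+\frac{\mathcal E_{\rm temp}}{\sqrt{\ln(e+n/D)}}+\mathcal E_{\rm size}\right)\ \le\ \mathcal E^*\ \le\ C\big(\mathcal E_{\rm data}+\mathcal E_{\rm temp}+\mathcal E_{\rm size}\big).
$$

The two sides agree up to constants when $n\le D$. They also agree when $\beta\le\sqrt m$, since then $\mathcal E_{\rm temp}\le\mathcal E_{\rm data}$. In the remaining regime we have not closed the logarithmic gap.

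The upper bound uses the algorithm of Section 5. The lower bound uses one construction per term. For $\mathcal E_{\rm size}$, a new task needs one entry of a large table that only the *other* tasks reveal. The meta-learner cannot know which entry will be needed, although the best prior recovers it from a short checksum. For $\mathcal E_{\rm temp}$, a few good hypotheses are hidden among exponentially many useless ones. The Gibbs posterior finds them at a noticeable rate, yet they are barely detectable from data.

Theorem 1 separates the two temperatures considered by Rothfuss et al. (2021). For $\beta=m$, the rate is $[\sqrt{D/n}]_1$ up to the logarithm, whatever $m$ and $K$ are. For $\beta=\sqrt m$, suppose that $D\ge m$, so that a single task cannot identify a good prior. The number of tasks that is necessary and sufficient for a small excess error $\varepsilon$ is then
$$
n\asymp\frac{D}{m\varepsilon^2}+\frac{D}{\varepsilon\ln K}.\tag{2}
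$$
So a model of size polynomial in $D$ needs order $D/(\varepsilon\ln D)$ tasks in the worst case, even when an unrestricted meta-learner needs only order $1/\varepsilon^2$.

The case $\beta=0$ also covers *arbitrary* base learners with a support/query split. Regard each learning algorithm as a hypothesis with a point-mass prior, the support set as part of the task, and $m$ as the number of query points.

**Few tasks force memorization.** The construction for $\mathcal E_{\rm size}$ shows more: the meta-training data may be essentially incompressible.

**Corollary 1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $n\ge1/c_\varepsilon$, and let $L$ be an integer with $m+\log_2n\le L\le2^{c_\varepsilon m}$. There is a binary classification problem with $\log_2M\le nm$ and examples of at most $L/c_\varepsilon$ bits such that:*

1. *an unrestricted meta-learner has excess transfer error at most $\varepsilon$ in every environment;*
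2. *every meta-learner whose summary has at most $c_\varepsilon nmL$ bits has transfer error at least $1/14$ in some environment where one prior has transfer error zero.*

The summary must be as long as a constant fraction of the data. This can be exponentially longer than the description of the perfect prior.

**The limit of hyper-posteriors.** PACOH draws priors from the hyper-posterior and weights them equally on the target task. A standard argument shows that this cannot attain (2).

**Proposition 1.** *For all $n,m,\beta$ and $M\ge16$ there is a problem on which every rule that outputs a hyper-posterior $\mathcal Q$ on $\{P_1,\dots,P_M\}$ satisfies, for some $\mathcal T$,*
$$
\mathbb E\,\mathcal L(\mathcal Q,\mathcal T)-\min_k\mathcal L(P_k,\mathcal T)\ge\tfrac14\Big[\sqrt{\tfrac{D}{2n}}\Big]_1 .
$$

## 5. Meta-Learning with Reweighted Particles

We now describe the meta-learner behind the upper bound. The hyper-prior $\mathcal P$ is any distribution over priors.

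### 5.1 Reweighting the Particles

**Setup.** Write $S_i=(z_{i,1},\dots,z_{i,m+1})$, and let $S_i^{-j}$ be $S_i$ without its $j$-th point. We score a prior by its leave-one-out error,
$$
f_i(P)=\frac1{m+1}\sum_{j=1}^{m+1}\mathbb E_{h\sim Q(S_i^{-j},P)}\,l(h,z_{i,j}),\qquad\text{so that}\quad\mathbb Ef_i(P)=\mathcal L(P,\mathcal T).
$$

**Algorithm 1** (parameters $K$ and $\alpha$).

1. *Meta-training.* Draw $t$ uniformly from $\{0,\dots,n-1\}$. Store $K$ independent particles $P^{(1)},\dots,P^{(K)}$ drawn from
$$
\mathcal Q_t(dP)\propto\exp\Big(-\frac\alpha5\sum_{i\le t}f_i(P)\Big)\,\mathcal P(dP).
$$
2. *Target training.* Given $S$, compute each particle's training error $g(P)=\hat{\mathcal L}(Q(S,P),S)$. Output $\sum_kw_k\,Q(S,P^{(k)})$, where $w_k\propto e^{-\alpha g(P^{(k)})}$ and $\sum_kw_k=1$.

The random index $t$ is the usual progressive-mixture device (Catoni, 2004). Let $\bar{\mathcal L}$ be the transfer error of the algorithm given $S_1,\dots,S_n$, averaged over $t$ and the particles.

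**Theorem 2.** *Let $K\ge2$ and $0<\alpha\le\ln K$, and put*
$$
C(\alpha,\beta)=\frac{5\alpha}m+\min\Big\{\frac{\alpha\beta^2}{2m^2},\ \frac{2\beta}m\Big\}.
$$
*For every environment and $\delta\in(0,1)$, with probability at least $1-\delta$, all hyper-posteriors $\mathcal Q$ satisfy*
$$
\bar{\mathcal L}\le\mathbb E_{P\sim\mathcal Q}\Big[\frac1n\sum_{i=1}^nf_i(P)\Big]+\frac{5\,\mathrm{KL}(\mathcal Q\|\mathcal P)}{\alpha n}+C(\alpha,\beta)+\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{3}
$$
*Moreover, for every fixed $\mathcal Q$,*
$$
\mathbb E\bar{\mathcal L}\le\mathcal L(\mathcal Q,\mathcal T)+\frac{5\,\mathrm{KL}(\mathcal Q\|\mathcal P)}{\alpha n}+C(\alpha,\beta).\tag{4}
$$

In the bound of Rothfuss et al. (2021), dividing the KL term by $\alpha n$ costs a penalty of order $\alpha$. Here that penalty is multiplied by $1/m+\beta^2/m^2$, as long as $\alpha\le\ln K$.

The key step concerns the log-sum-exp estimator. By Jensen's inequality, a soft minimum estimated from particles is biased upwards, and the bias decreases with $K$ (Burda et al., 2016). We show that a constant change of temperature absorbs the whole bias.

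**Lemma 2.** *Let $g$ take values in an interval of length $\rho$. Let $\hat{\mathcal Q}$ be the empirical distribution of $K\ge2$ independent draws from $\mathcal Q$. If $\alpha\rho\le\ln K$, then*
$$
\mathbb E\,F_\alpha(\hat{\mathcal Q},g)\le F_{\alpha/4}(\mathcal Q,g).
$$

### 5.2 Merging the Particles of PACOH

Lemma 2 also applies to the marginal-likelihood objective of PACOH. In this subsection all samples have $m$ points.

**Corollary 2.** *Let $\beta>0$, $K\ge2$ and $\alpha=\min\{\beta,\ln K\}$. Draw $t$ as above, draw $K$ independent particles from the hyper-posterior proportional to $\prod_{i\le t}Z_\beta(S_i,P)^{\alpha/(4\beta)}\,\mathcal P(dP)$, and let the prior $\bar P$ be their average. For every fixed $\mathcal Q$,*
$$
\mathbb E\,\mathcal L(\bar P,\mathcal T)\le\mathbb E_{P\sim\mathcal Q}\,\mathbb E_{\mathcal D,S}\Big[-\frac1\beta\ln Z_\beta(S,P)\Big]+\frac{4\,\mathrm{KL}(\mathcal Q\|\mathcal P)}{n\min\{\beta,\ln K\}}+\frac\beta{8m}.
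$$

The corresponding bound of Rothfuss et al. (2021) contains $(\frac1\lambda+\frac1{n\beta})\mathrm{KL}+\frac\lambda{8n}$. Up to a constant factor on the KL term, merging the particles allows $\lambda=n\ln K$ without the penalty $\lambda/(8n)$.

## 6. Conclusion

We determined the worst-case cost of meta-learning a prior in terms of tasks, samples, temperature and model size. Reweighted particles attain it, apart from a factor $\sqrt{\ln(e+n/D)}$ that remains open when both $n\gg D$ and $\beta\gg\sqrt m$. The results concern bounded losses and assume exact sampling from the hyper-posterior. Particular families of priors may admit smaller summaries, and identifying them is a natural next question.

# Appendix

## A. Proofs and Derivations

### A.1 Proof of Lemma 2

Put $X=-\alpha g(P)/4$ with $P\sim\mathcal Q$, and let $X_1,\dots,X_K$ be independent copies. Then $X$ lies in an interval of length at most $\frac14\ln K$, and the claim reads
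$$
\frac14\,\mathbb E\ln\Big(\frac1K\sum_ke^{4X_k}\Big)\ge\ln\mathbb Ee^X.\tag{5}
$$

**Case I: $K\ge16$.** Shift $X$ so that $U=e^X$ has mean one, and let $V=\operatorname{Var}U$. We have $U\in[a,b]$ with $4(b/a)^2\le4\sqrt K\le K$. Let $W=\frac1K\sum_kU_k^2$. Since $\frac1K\sum_kU_k^4\ge W^2$, it suffices to show that $\mathbb E\ln W\ge0$.

Note that $\mathbb EW=1+V$ and $W\ge a^2$. Also $\operatorname{Var}W\le4b^2V/K$, because $u\mapsto u^2$ is $2b$-Lipschitz on $[a,b]$. Apply $\ln x\ge1-1/x=(x-1)-(x-1)^2/x$ at $x=W/(1+V)$. This gives
$$
\mathbb E\ln W\ge\ln(1+V)-\frac{\operatorname{Var}W}{(1+V)a^2}\ge\frac V{1+V}\Big(1-\frac{4b^2}{Ka^2}\Big)\ge0 .
$$

**Case II: $2\le K<16$.** Now $X$ lies in an interval of length at most $\ln2$. A mean of $K$ numbers is the average of their pairwise means. By concavity, the left side of (5) is at least
$$
\frac14\,\mathbb E\ln\frac{e^{4X_1}+e^{4X_2}}2=\mathbb EX+\frac14\,\mathbb E\ln\cosh\big(2(X_1-X_2)\big).
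$$
The ratio $\ln\cosh(2x)/x^2$ decreases in $|x|$ and equals $\ln(17/8)/(\ln2)^2>3/2$ at $|x|=\ln2$. So the last display is at least $\mathbb EX+\frac34\operatorname{Var}X$. Finally, $e^x\le1+x+\frac34x^2$ for $x\le1$ gives $\ln\mathbb Ee^X\le\mathbb EX+\frac34\operatorname{Var}X$. ∎

### A.2 Proof of Theorem 2

Let $S^+\sim\mathcal D^{m+1}$ extend the target sample $S$ by one point, which is used only in the analysis. For a prior $P$, let $f(P)$ be the leave-one-out error on $S^+$, and put
$$
g(P)=\hat{\mathcal L}(Q(S,P),S),\qquad r(P)=\mathcal L(Q(S,P),\mathcal D),\qquad\xi(P)=r(P)-g(P).
$$
We need two properties of Gibbs posteriors. Bounds of this kind are known (Lever et al., 2013; Rivasplata et al., 2020), and we include a proof.

**Lemma 3.** *For every $P$ and $\mathcal D$, we have $|g(P)-f(P)|\le\eta/2+1/m$. Moreover, for $u\ge0$,*
$$
\mathbb P(\xi(P)>\eta+u)\le e^{-2mu^2},\qquad\mathbb P(\xi(P)<-u)\le e^{-2mu^2}.
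$$

*Proof.* Replacing one sample point tilts the posterior by $e^\phi$ with $|\phi|\le\eta$. Along the tilts $e^{s\phi}$, $0\le s\le1$, the derivative of the mean of a $[0,1]$-valued function is its covariance with $\phi$. This is at most $\eta/2$ in absolute value. Hence $f(P)$ is within $\eta/2$ of $\hat{\mathcal L}(Q(S,P),S^+)$, which is within $1/m$ of $g(P)$.

For the tails, let $Q_*\propto e^{-\beta\mathcal L(\cdot,\mathcal D)}P$ and $\Gamma(h)=\mathcal L(h,\mathcal D)-\hat{\mathcal L}(h,S)$. The function $\psi(s)=\ln\mathbb E_{Q_*}e^{s\Gamma}$ is convex, and $\xi=\psi'(\beta)\ge\psi'(0)$. Here $\psi'(0)=\mathbb E_{Q_*}\Gamma$ is a mean of $m$ independent centered variables of range one. Hoeffding's inequality gives the lower tail.

For $s\ge0$, convexity gives $s\xi\le\psi(s+\beta)-\psi(\beta)\le\psi(s+\beta)-\beta\psi'(0)$. By Hoeffding's lemma,
$$
\mathbb Ee^{s\xi}\le\mathbb E_{h\sim Q_*}\mathbb E_S\,e^{(s+\beta)\Gamma(h)-\beta\psi'(0)}\le e^{(s+2\beta)^2/(8m)}.
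$$
Markov's inequality with $s=2\beta+4mu$ bounds the upper tail by $e^{-2mu(\eta+u)}$. ∎

Fix a distribution $\mathcal Q$ over priors. Let $\mathcal L_K(\mathcal Q)$ be the transfer error of Algorithm 1 when its particles are drawn from $\mathcal Q$.

**Step 1 (Selection among the particles).** The weights $w$ are the minimizer in Lemma 1 for the uniform distribution on the $K$ indices. So $\sum_kw_kg(P^{(k)})=F_\alpha(\hat{\mathcal Q},g)-\frac1\alpha\mathrm{KL}(w\|\mathrm{unif})$. Adding (1) cancels the divergence:
$$
\sum_kw_k\,r(P^{(k)})\le F_\alpha(\hat{\mathcal Q},g)+\tfrac1\alpha\ln\mathbb E_{\hat{\mathcal Q}}e^{\alpha\xi}.\tag{6}
$$

**Step 2 (From the particles to the hyper-posterior).** The particles are independent of $(\mathcal D,S^+)$, and $g\in[0,1]$. By Lemma 2, the mean of $F_\alpha(\hat{\mathcal Q},g)$ over the particles is at most $F_{\alpha/4}(\mathcal Q,g)$. For every $\mathcal Q'$, Lemma 1 gives
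$$
F_{\alpha/4}(\mathcal Q,g)\le\mathbb E_{\mathcal Q'}g+\tfrac4\alpha\mathrm{KL}(\mathcal Q'\|\mathcal Q)\le\mathbb E_{\mathcal Q'}f+\tfrac5\alpha\mathrm{KL}(\mathcal Q'\|\mathcal Q)+\tfrac1\alpha\ln\mathbb E_{\mathcal Q}e^{\alpha(g-f)}.
$$
Minimize over $\mathcal Q'$, take expectations in (6), and apply Jensen's inequality:
$$
\mathcal L_K(\mathcal Q)\le\mathbb EF_{\alpha/5}(\mathcal Q,f)+\tfrac1\alpha\ln\mathbb Ee^{\alpha\xi}+\tfrac1\alpha\ln\mathbb Ee^{\alpha(g-f)}.\tag{7}
$$
The last two expectations are jointly over $P\sim\mathcal Q$, $\mathcal D$ and $S^+$.

**Step 3 (The moment generating functions).** We have $\mathbb E\xi+\mathbb E(g-f)=\mathbb Er-\mathbb Ef=0$. So both variables in (7) may be centered without changing the sum.

Write $\xi=\xi_0+\xi_1$, where $\xi_0$ is $\xi$ clipped to $[0,\eta]$. Lemma 3 gives $\mathbb P(|\xi_1|>u)\le2e^{-2mu^2}$, and hence $\mathbb E\xi_1^{2k}\le2\,k!/(2m)^k$. Symmetrization and $(2k)!\ge2^k(k!)^2$ give
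$$
\mathbb Ee^{s(\xi_1-\mathbb E\xi_1)}\le\mathbb E\cosh(2s\xi_1)\le e^{2s^2/m}.
$$
For $s\ge0$, a variable of range $\ell$ has centered log-moment generating function at most $\min\{s^2\ell^2/8,\ s\ell\}$. By Cauchy–Schwarz,
$$
\ln\mathbb Ee^{\alpha(\xi-\mathbb E\xi)}\le\min\{\alpha^2\eta^2/4,\ \alpha\eta\}+4\alpha^2/m.
$$
The variable $g-f$ has range at most $\eta+2/m$. Its centered log-moment generating function at $\alpha$ is therefore at most $\min\{\alpha^2\eta^2/4,\alpha\eta\}+\alpha^2/m$. To see this, use the quadratic bound if $\alpha\eta\le4$, and otherwise use the linear bound together with $\alpha>4$. Thus
$$
\mathcal L_K(\mathcal Q)\le\mathbb EF_{\alpha/5}(\mathcal Q,f)+C(\alpha,\beta).\tag{8}
$$

**Step 4 (Summing over the tasks).** Let $Y_t=F_{\alpha/5}(\mathcal Q_t,f_{t+1})\in[0,1]$. By (8),
$$
\bar{\mathcal L}=\frac1n\sum_{t=0}^{n-1}\mathcal L_K(\mathcal Q_t)\le\frac1n\sum_{t=0}^{n-1}\mathbb E[Y_t\mid S_1,\dots,S_t]+C(\alpha,\beta).
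$$
The normalizing constants of the $\mathcal Q_t$ telescope. So for all $\mathcal Q$,
$$
\sum_{t=0}^{n-1}Y_t=F_{\alpha/5}\Big(\mathcal P,\sum_{i=1}^nf_i\Big)\le\mathbb E_{\mathcal Q}\sum_{i=1}^nf_i+\frac5\alpha\mathrm{KL}(\mathcal Q\|\mathcal P).
$$
Taking expectations gives (4). The Azuma–Hoeffding inequality for the $Y_t$ gives (3). ∎

### A.3 Proof of Corollary 2

Let $J(P)=-\frac1\beta\ln Z_\beta(S,P)\in[0,1]$. For any prior, Lemma 1 on $\mathcal H$ gives $r(P)\le J(P)+\frac1\beta\ln\mathbb E_Pe^{\beta\Gamma}$. By Jensen's inequality and Hoeffding's lemma, $\mathcal L(P,\mathcal T)\le\mathbb EJ(P)+\beta/(8m)$.

Since $Z_\beta$ is linear in the prior, $J(\bar P)=F_\beta(\hat{\mathcal Q},J)\le F_\alpha(\hat{\mathcal Q},J)$. By Lemma 2, the mean of this over the particles is at most $F_{\alpha/4}(\mathcal Q_t,J)$, where $\mathcal Q_t$ now denotes the hyper-posterior in the statement. Telescoping as in Step 4, with $\alpha/4$ in place of $\alpha/5$, completes the proof. ∎

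### A.4 Proof of Theorem 1: Upper Bound

Let $\mathcal P$ be uniform on the $M$ priors, with $D\ge1$. We may assume that $K$ is finite, since $K=\infty$ follows by letting $K$ grow. The $K$ particles form a summary of size $K$.

**Step 1 (The spread of the generalization gaps).** Put $u=\sqrt{\ln(Mn)/(2m)}$, $\rho=\eta+2u$, and
$$
\Omega=\Big(\max_{k\le M}\xi(P_k)-\min_{k\le M}\xi(P_k)-\rho\Big)_+ .
$$
Lemma 3 and a union bound give
$$
\mathbb E\Omega\le2M\int_u^\infty e^{-2ms^2}ds\le\frac2{n\sqrt m}.\tag{9}
$$
Let $P^\circ$ minimize the target training error $g$ over all $M$ priors. Computing it needs no summary.

**Step 2 (The case $D\ge n\ln K$).** Output $Q(S,P^\circ)$. For every $k$ we have $r(P^\circ)-r(P_k)\le\xi(P^\circ)-\xi(P_k)$. Step 1, applied with $n$ replaced by $1$, bounds the excess error by $[\eta+4\sqrt{D/m}]_1$. In the present case this is at most $2\mathcal E_{\rm temp}+4\mathcal E_{\rm size}$.

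**Step 3 (Clipping).** Now let $D<n\ln K$. If $\rho<1$, we modify the target phase. Compute the weights from $g'(P)=\min\{g(P),\,g(P^\circ)+\rho\}$. For each particle with $g'<g$, use the posterior $Q(S,P^\circ)$ in place of its own.

The posterior used for a particle $P$ then has error at most $g'(P)+\xi(P)+\Omega$. Indeed, for a replaced particle the error is $g(P^\circ)+\xi(P^\circ)=g'(P)+\xi(P^\circ)-\rho$. So the error of the output obeys (6) with $g'$ in place of $g$ and an additional term $\Omega$.

The function $g'$ does not depend on the particles and has range at most $\rho$. Thus Lemma 2 applies whenever $\alpha\rho\le\ln K$. Also $F_{\alpha/4}(\mathcal Q,g')\le F_{\alpha/4}(\mathcal Q,g)$. The rest of A.2 is unchanged.

Take the comparator in (4) to be a point mass at the best prior. Whether or not $\rho<1$, for every $\alpha\le\ln K/[\rho]_1$ the excess error is at most
$$
\frac{5D}{\alpha n}+\frac{5\alpha}m+\min\Big\{\frac{\alpha\eta^2}2,\ 2\eta\Big\}+\frac2{n\sqrt m}.\tag{10}
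$$

**Step 4 (Tuning).** Choose
$$
\alpha=\min\Big\{\sqrt{\tfrac{Dm}n},\ \ \tfrac1\eta\sqrt{\tfrac Dn},\ \ \tfrac{\ln K}{[\rho]_1}\Big\},
$$
omitting the second entry if $D>n$ or $\eta=0$. Put $q=D/(n\ln K)<1$. Then (10) is at most
$$
12\sqrt{D/(nm)}+7\mathcal E_{\rm temp}+5\eta q+5[2u]_1\,q.
$$
We have $\eta q\le\eta\sqrt q\le2\mathcal E_{\rm temp}$. If $n\le M$, then $2u\le2\sqrt{D/m}$, so $[2u]_1q\le2\mathcal E_{\rm size}$. If $n>M$, then $D\le\ln n$, and
$$
2uq\le\frac2{\ln2}\sqrt{\frac D{nm}}\sqrt{\frac{D\ln n}n}\le3\sqrt{\frac D{nm}}.
$$
The excess error never exceeds one, so $\sqrt{D/(nm)}$ may be replaced by $\mathcal E_{\rm data}$. ∎

It remains to prove the lower bound. Since $\mathcal E^*$ is a supremum over problems, we can treat the three terms separately.

### A.5 The Data Term and Proof of Proposition 1

Let $\mathcal H=\{1,\dots,M\}$, $\mathcal Z=\{\pm1\}^M$ and $l(h,z)=(1-z_h)/2$, and let $P_k$ be the point mass at $k$. Under $\mathcal D_k$ the coordinates are independent, coordinate $k$ has mean $\mu$, and the others have mean zero. Every output other than $k$ has excess error $\mu/2$.

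Suppose that a rule sees $T$ draws from $\mathcal D_k$. Let $W_k$ be their likelihood ratio against fair signs, whose expectation we denote by $\mathbb E_0$. Averaged over $k$, the probability that the rule outputs $k$ is at most
$$
\frac1M\mathbb E_0\max_kW_k\le\frac1M\Big(\sum_k\mathbb E_0W_k^2\Big)^{1/2}=M^{-1/2}(1+\mu^2)^{T/2}.
$$
For $\mu=[\sqrt{D/(2T)}]_1$ and $M\ge16$, this is at most $M^{-1/4}\le1/2$. Hence the excess error is at least $\mu/4$ for some $k$.

For Theorem 1, let every task equal $\mathcal D_k$. Then $T=n(m+1)+m\le3nm$, so $\mathcal E^*\ge\mathcal E_{\rm data}/10$. For Proposition 1, let each task be a point mass at some $z\sim\mathcal D_k$. The hyper-posterior is then based on $T=n$ draws. ∎

### A.6 The Size Term and Proof of Corollary 1

The following argument embeds the index problem of one-way communication (Kremer et al., 1999). Information is measured in bits.

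**Lemma 4.** *Let $G,N,L\ge1$ and $d\ge16$ be integers, and let $0<\mu\le1$ satisfy $m\mu^2\le d/16$. There is a binary classification problem with inputs of $\lceil\log_2G\rceil+d+NL$ bits and $(2^dL^N)^G$ point-mass priors on which every meta-learner with a summary of $s\le GLd/8$ bits has excess error at least*
$$
\frac\mu{14}\Big[\frac{GN}{2n}\Big]_1
$$
*in some environment. If $\mu=1$, one prior has transfer error zero in that environment.*

*Proof.* **Step 1 (The problem).** An input is $x=(\gamma,a,\tau)$, with $\gamma\in\{1,\dots,G\}$, $a\in\mathbb F_2^d$ and $\tau\in\mathbb F_2^{N\times L}$. Let $\mathcal H$ contain all binary classifiers, with the zero-one loss. The priors are the point masses at
$$
h_{u,v}(x)=\langle a,v_\gamma\rangle+\sum_{i=1}^N\tau(i,u_{\gamma i})\pmod2,\qquad v_\gamma\in\mathbb F_2^d,\quad u_{\gamma i}\in\{1,\dots,L\}.
$$

**Step 2 (The environments).** An environment is specified by the pointers $u$ and by tables $T_{\gamma i}:\{1,\dots,L\}\to\mathbb F_2^d$. Put $w_{\gamma i}=T_{\gamma i}(u_{\gamma i})$.

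In the task of *type* $(\gamma,j)$, the first input component is $\gamma$ and $a$ is uniform. We set $\tau(i,\ell)=\langle a,T_{\gamma i}(\ell)\rangle$ for $i\ne j$, and $\tau(j,\cdot)=0$. The label is $\langle a,w_{\gamma j}\rangle$, flipped independently with probability $(1-\mu)/2$.

Each type has probability $p/(GN)$, where $p=[GN/(2n)]_1$. With the remaining probability, the task is the point mass at input $(1,0,0)$ with label $0$.

Take the checksums $v_\gamma=\sum_iw_{\gamma i}$. On type $(\gamma,j)$ we then have $h_{u,v}(x)=\langle a,w_{\gamma j}\rangle$. So $h_{u,v}$ is Bayes-optimal on every task, and it makes no errors if $\mu=1$.

**Step 3 (Information in the summary).** Draw all pointers and table entries independently and uniformly. Condition on the meta-learner's random bits and on the types of the meta-training tasks. Let $\sigma$ be the summary. Let $V_j$ consist of $u$ and all tables $T_{\gamma i}$ with $i\ne j$.

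Suppose that type $(\gamma,j)$ is *unseen* in meta-training. Then $u_{\gamma j}$ is independent of the triple formed by $\sigma$, the tables and the other pointers. Hence
$$
I_{\gamma j}:=I(w_{\gamma j};\sigma\mid V_j)=\frac1L\sum_{\ell=1}^LI(T_{\gamma j}(\ell);\sigma\mid V_j).
$$
For fixed $j$, the $GL$ vectors $T_{\gamma j}(\ell)$ are independent given $V_j$. Their conditional informations with $\sigma$ therefore sum to at most $s$. Summing over $j$ gives
$$
\sum_{(\gamma,j)\text{ unseen}}I_{\gamma j}\le Ns/L.\tag{11}
$$

**Step 4 (Error on an unseen type).** Let the target have unseen type $(\gamma,j)$. Given $V_j$, its inputs are functions of fresh uniform vectors $a$. Each label passes through a binary symmetric channel of capacity at most $\mu^2$. Thus $I(w_{\gamma j};\sigma,S\mid V_j)\le I_{\gamma j}+m\mu^2$.

Let $\chi(a)=\mathbb E_{h\sim\hat Q}(-1)^{h(x)}$, where $x$ is the input of this task that corresponds to $a$. The function $\chi$ is determined by $(\sigma,S,V_j)$. The excess error over $h_{u,v}$ is $\frac\mu2(1-\hat\chi(w_{\gamma j}))$, where $\hat\chi(w)=\mathbb E_a[\chi(a)(-1)^{\langle a,w\rangle}]$.

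By Parseval's identity, at most four vectors $w$ have $\hat\chi(w)\ge1/2$. The vector $w_{\gamma j}$ is uniform given $V_j$. By Fano's inequality, it belongs to this list with probability at most
$$
\frac{I_{\gamma j}+m\mu^2+1}{d-2}\le\frac{I_{\gamma j}}{d-2}+\frac17 .
$$
Otherwise the excess error is at least $\mu/4$.

**Step 5 (Averaging).** On all other tasks the excess error is nonnegative. The expected number of unseen types is at least $GN-np\ge GN/2$. By (11) and $s\le GLd/8$, the average excess error is at least
$$
\frac p{GN}\cdot\frac\mu4\Big(\frac67\cdot\frac{GN}2-\frac{Ns}{L(d-2)}\Big)\ge\frac{p\mu}4\Big(\frac37-\frac17\Big)=\frac{p\mu}{14}.
$$
Some environment attains at least this average. ∎

**The size term.** Let $K$ be finite and $M\ge2^{32}$. Take
$$
G=1,\quad d=\lfloor\tfrac12\log_2M\rfloor,\quad L=24K,\quad N=\Big\lfloor\frac D{2\ln L}\Big\rfloor,\quad\mu=\Big[\sqrt{\tfrac d{16m}}\Big]_1 .
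$$
Note that $\ln L\le6\ln K$. If $N=0$, then $D<12\ln K$, so $\mathcal E_{\rm size}\le12\mathcal E_{\rm data}$ and A.5 applies.

Otherwise $N\ge D/(24\ln K)$. The problem of Lemma 4 has $2^dL^N\le M$ priors, and we repeat one of them to reach exactly $M$. A summary of size $K$ has at most $K\log_2M\le3Kd=Ld/8$ bits. Lemma 4 gives $\mathcal E^*\ge c\,\mathcal E_{\rm size}$ for a universal $c>0$. ∎

**Proof of Corollary 1.** Let $\kappa=\min\{1,\varepsilon^2\}/3500$ and $c_\varepsilon=(18+3/\kappa)^{-1}\le\kappa$. Apply Lemma 4 with
$$
\mu=1,\qquad d=16m,\qquad G=\lceil\kappa n\rceil\le2\kappa n,\qquad N=\lceil2n/G\rceil\le3/\kappa .
$$
Then $2n\le GN\le3n$, and a labeled example has at most $(18+3/\kappa)L$ bits. Since $GLd/8\ge\kappa nmL$, the second claim follows.

We also have $\log_2M=Gd+GN\log_2L\le35\kappa nm$. Point-mass priors make $\beta$ irrelevant, so we may apply (4) with $\beta=0$, $\alpha=\sqrt{Dm/n}$ and $K$ large. The excess error is at most $10\sqrt{D/(nm)}\le10\sqrt{35\kappa}\le\varepsilon$. ∎

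### A.7 The Temperature Term

If $\beta<120\sqrt m$, then $\mathcal E_{\rm temp}\le120\,\mathcal E_{\rm data}$ and A.5 applies. So assume $\beta\ge120\sqrt m$. We place a sparse mixture at its detection boundary (Ingster, 1997; Donoho & Jin, 2004). Put
$$
\theta=\frac\eta4,\qquad\mu=\tanh\frac\theta2,\qquad\epsilon=\frac1{4\ln(e+n/D)},\qquad a=2-\epsilon,\qquad\Delta=\frac1{40}\sqrt{\epsilon\,[D/n]_1}.
$$
Then $\theta\le1/4$, $\mu\ge\theta/3$, $7/4\le a<2$, and $\tau:=\theta\sqrt m\ge30$.

**Step 1 (Binomial estimates).** Let $p(b)=\binom mb2^{-m}$ and $\Lambda(b)=(1+\mu)^b(1-\mu)^{m-b}$. This is the likelihood ratio of $m$ signs of mean $\mu$ against fair signs, when $b$ of them are positive. It satisfies $\Lambda(b+1)=e^\theta\Lambda(b)$.

Let $b_0$ maximize $p(b)\Lambda(b)^a$, and put
$$
N=\lceil\theta/p(b_0)\rceil,\qquad\pi=1/\Lambda(b_0).
$$
Since $p(b_0)\le m^{-1/2}\le\theta$, we have $\theta\le Np(b_0)\le2\theta$.

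Define the *score* of a count $B$ as $Y=\pi\Lambda(B)=e^{\theta(B-b_0)}$. It takes values in the grid $\{e^{\theta x}:x\in\mathbb Z\}$. Write $\mathbb P_0$ for the law of fair signs. We claim that, for all grid points $y$,
$$
N\,\mathbb P_0(Y=y)\le2\theta y^{-a},\qquad N\,\mathbb P_0(Y\ge1)\ge e^{-5},\qquad N\pi^a\le1.\tag{12}
$$

The first inequality follows from the definition of $b_0$.

For the second, note that $b_0$ is a mode of a binomial distribution with success probability $e^{a\theta}/(1+e^{a\theta})\le(1+\theta)/2$. Hence $b_0+1/\theta\le m(1+\theta)/2+1+1/\theta\le m(\frac12+\theta)$. For $b+1\le b_0+1/\theta$, it follows that
$$
\frac{p(b+1)}{p(b)}=\frac{m-b}{b+1}\ge\frac{1-2\theta}{1+2\theta}\ge e^{-5\theta}.
$$
So $Np(b_0+x)\ge e^{-5}\theta$ for every integer $x\in[0,1/\theta]$, and there are at least $1/\theta$ such integers.

For the third, note that $p\Lambda$ is the binomial distribution with mean $m(1+\mu)/2$. By Chebyshev's inequality, some $b_1$ within $\sqrt m$ of this mean has $p(b_1)\Lambda(b_1)\ge1/(4\sqrt m)$. The affine function $\ln\Lambda$ has slope $\theta$, and by Pinsker's inequality its value at the mean is at least $m\mu^2/2$. Thus $\ln\Lambda(b_1)\ge\tau^2/18-\tau$. For $\tau\ge30$,
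$$
p(b_0)\pi^{-a}\ge p(b_1)\Lambda(b_1)^a\ge\frac{\exp\big(\frac34(\tau^2/18-\tau)\big)}{4\sqrt m}\ge\frac{2\tau}{\sqrt m}=2\theta\ge Np(b_0).
$$
This proves (12). In particular, $\pi\le1$.

We also use two geometric sums over the grid. For $0<\kappa\le4$ and $y_0>0$,
$$
\theta\sum_{y\le y_0}y^\kappa\le\frac2\kappa\,y_0^\kappa,\qquad\theta\sum_{y\ge y_0}y^{-\kappa}\le\frac2\kappa\,y_0^{-\kappa}.\tag{13}
$$

**Step 2 (The problem).** Let $\mathcal H$ consist of $M$ blocks of $N$ hypotheses. Let $\mathcal Z=\{\pm1\}^{\mathcal H}$ and $l(h,z)=(1-z_h)/2$, and let $P_k$ be uniform on block $k$.

A task from $\mathcal T_k$ *marks* each hypothesis of block $k$ independently with probability $\Delta\pi$. Its coordinates are independent, with mean $\mu$ if marked and mean zero otherwise. Every learner therefore has error
$$
\tfrac12-\tfrac\mu2\,\mathbb P(\text{the output is marked in the target task}).\tag{14}
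$$
Let $Y_h$ be the score of coordinate $h$ in the target sample. For $h$ in block $k$,
$$
\mathbb P_{\mathcal T_k}(h\text{ is marked},\ Y_h=y)=\Delta\,y\;\mathbb P_0(Y=y).\tag{15}
$$

**Step 3 (The right prior finds marked hypotheses).** Since $\eta=4\theta$, the posterior $Q(S,P_k)$ gives $h$ a weight proportional to $Y_h^4$. By (12) and (15), the expected number of hypotheses in block $k$ with score $y$ is at most $2\theta(y^{-a}+y^{1-a})$.

Take $y_0=256$ in (13). The expected number of scores above $y_0$ is at most $1/4$. The expected sum of $Y_h^4$ over the remaining hypotheses is at most $4y_0^4$. By Markov's inequality, the sum of $Y_h^4$ over the block is at most $16y_0^4$ with probability at least $1/2$.

The same holds when any one hypothesis $h$ is left out of the sum. That event is independent of the mark and score of $h$. Hence, by (15) and (12), the Gibbs learner outputs a marked hypothesis with probability at least
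$$
\frac1{2(1+16y_0^4)}\sum_{h\in\text{block }k}\mathbb P_{\mathcal T_k}(h\text{ is marked},\ Y_h\ge1)\ \ge\ c_1\Delta,\qquad c_1=\frac{e^{-5}}{2(1+16y_0^4)}.\tag{16}
$$

**Step 4 (Each task carries little information).** Let $W_k$ be the likelihood ratio of all $n+1$ datasets under $\mathcal T_k$ against $\mathbb P_0$. It is a product of factors $1+X$, one for each task and each hypothesis of block $k$. Under $\mathbb P_0$ these factors are independent, and $\mathbb E_0X=0$.

For the target task, $X=\Delta(Y-\pi)$. For a meta-training task, the score $Y$ of the first $m$ points is multiplied by $1\pm\mu$ to account for the last point. In both cases $-\Delta\pi\le X\le2\Delta Y$.

The function $\varphi(x)=(1+x)^{3/2}-1-\frac32x$ satisfies $0\le\varphi(x)\le x^2$ for $x\ge-1$, and $\varphi(x)\le x^{3/2}$ for $x\ge0$. Use (12), and then (13) with $y_0=1/(2\Delta)$:
$$
\begin{aligned}
N\,\mathbb E_0\varphi(X)&\le N\pi^2\Delta^2+2\theta\sum_yy^{-a}\min\{(2\Delta y)^2,(2\Delta y)^{3/2}\}\\
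&\le\Delta^a+\Big(\frac4\epsilon+16\Big)(2\Delta)^a\ \le\ \frac{33\Delta^a}\epsilon .
\end{aligned}
$$
Put $v=\epsilon[D/n]_1$. Then $\epsilon\ln(1/v)\le1/e+1/4$, so $v^{a/2}\le2v$. The last display is therefore at most $66\cdot40^{-7/4}D/n\le D/(8n)$. Since $\mathbb E_0(1+X)^{3/2}=1+\mathbb E_0\varphi(X)$, multiplying over all factors gives
$$
\mathbb E_0W_k^{3/2}\le e^{(n+1)D/(8n)}\le M^{1/4}.\tag{17}
$$
The same bound holds for $W_{k,-h}$, the product without the target-task factor of $h$.

**Step 5 (No meta-learner finds marked hypotheses).** Under $\mathcal T_k$, the joint density of the data and the event that $h$ is marked in the target task is $\Delta Y_hW_{k,-h}$, relative to $\mathbb P_0$. Let $A_k$ be the maximum of $Y_hW_{k,-h}$ over block $k$. The output probabilities of a meta-learner sum to one. So, averaged over $k$, its output is marked with probability at most $\frac\Delta M\mathbb E_0\max_kA_k$.

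Every factor $1+X$ is at least $1/2$, so $W_{k,-h}\le2W_k$. Therefore
$$
A_k^{3/2}\le(2W_k)^{3/2}+\sum_{h\in\text{block }k}\mathbf 1\{Y_h>1\}\,Y_h^{3/2}\,W_{k,-h}^{3/2}.
$$
Under $\mathbb P_0$, the variables $Y_h$ and $W_{k,-h}$ are independent. By (12), (13) and (17), $\mathbb E_0A_k^{3/2}\le(3+16)M^{1/4}$. It follows that
$$
\frac\Delta M\,\mathbb E_0\max_kA_k\le\frac\Delta M\Big(\sum_k\mathbb E_0A_k^{3/2}\Big)^{2/3}\le8\Delta M^{-1/6}.
$$
For $M\ge(16/c_1)^6$ this is at most $c_1\Delta/2$. By (14) and (16), every meta-learner, of any size, has in some $\mathcal T_k$ an excess error of at least
$$
\frac{\mu\,c_1\Delta}4\ \ge\ \frac{c_1}{3840}\cdot\frac{\mathcal E_{\rm temp}}{\sqrt{\ln(e+n/D)}} .
$$
Together with A.4, A.5 and A.6, this proves Theorem 1. ∎
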